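# How Few Conflicts? Minimising Their Number in Brave $\mathcal{EL}_\bot$ Abduction with Fresh Individuals Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesis that explains an observation over an inconsistent knowledge base may create new conflicts. We ask whether the least number of new conflicts can be computed, or at least estimated. For $\mathcal{EL}_\bot$ under brave semantics, with flat hypotheses that may use fresh individuals, it cannot. Whether no new conflict is needed is decidable, but whether one suffices is undecidable, for a fixed TBox and without any signature restriction. Asserting the observation itself creates at most $2^n$ new conflicts in an ABox of $n$ assertions, and for no computable $g(n)=o(n)$ can an algorithm distinguish an optimum of $1$ from an optimum above $2^{g(n)}$. If fresh individuals are forbidden, verifying that a hypothesis creates the fewest conflicts is $\mathsf{coNP}^{\mathsf{PP}}$-complete, again already for a fixed TBox.

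## 1 Introduction

ABox abduction explains a missing consequence of a knowledge base (KB) by a *hypothesis*, a set of assertions whose addition yields that consequence. Classically, the hypothesis has to be consistent with the KB. When the data already contains errors, one reasons with its maximal consistent subsets instead [3, 12], and the consistency requirement needs a replacement.

Du, Wang and Shen [6] require that the hypothesis create no new *conflict*, that is, no new minimal inconsistent set of assertions. Such a hypothesis need not exist. Haak, Koopmann, Mahmood and Turhan [7] introduced two weaker criteria: a hypothesis is $\subseteq_c$-minimal if its set of conflicts is minimal under inclusion, and $\le_c$-minimal if it has as few conflicts as possible. The second criterion minimises a standard measure of inconsistency [10]. As noted in [7], minimal hypotheses of both kinds exist whenever any hypothesis does.

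Two later papers by the same authors [8, 9] study complexity when hypotheses use only the individuals of the input. The classification in [8, Table 1] has one open entry, the verification of $\le_c$-minimal hypotheses for $\mathcal{EL}_\bot$ under brave semantics. The original definition [7] also permits fresh individuals. Classical abduction in $\mathcal{EL}_\bot$ remains decidable with them [11], and it is suggested in [9] that its complexity would dominate that of abduction under repair semantics.

In this paper we ask whether one can *find out* how many conflicts an explanation needs. We consider flat hypotheses, which contain no complex concepts, and $\mathcal{EL}_\bot$ TBoxes. The semantics is brave unless stated otherwise.

For the existence problem with fresh individuals (Section 4), the border of decidability lies between zero conflicts and one. It is undecidable whether some hypothesis creates at most one new conflict, even for a fixed TBox without existential restrictions on the right-hand side. The proof also gives an exponential gap. In the worst case, no terminating algorithm can guarantee much more than what is achieved by asserting the observation itself.

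For the verification problem (Section 5), the two criteria behave differently. With fresh individuals, $\subseteq_c$-minimality is decidable and $\le_c$-minimality is not. Without them, $\le_c$-minimality is $\mathsf{coNP}^{\mathsf{PP}}$-complete, which fills the open entry of [8]. The same complexity holds over a given finite signature, under both brave and AR semantics.

The undecidability proof rests on the fact that the number of conflicts reveals whether two individuals are equal. Minimality is known to add expressive power elsewhere: Di Stefano et al. [5] show that reasoning with minimal *models* is undecidable in $\mathcal{EL}$. In our setting the models are classical. The complexity of counting minimal supports in a *given* ABox is studied in [2], whereas we minimise such a count over extensions of the ABox. Our source of undecidability is Slobodskoi's theorem on finite groups [14], in the form given by Bridson and Wilton [4].

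## 2 Preliminaries

We use standard notions from description logics [1] and complexity theory. The class $\mathsf{NP}^{\mathsf{PP}}=\mathsf{NP}^{\#\mathsf P}$ consists of the problems solvable in nondeterministic polynomial time with a counting oracle, and $\mathsf{coNP}^{\mathsf{PP}}$ consists of their complements.

### 2.1 The Description Logic $\mathcal{EL}_\bot$

Concepts are built from concept names, $\top$ and $\bot$ using $C\sqcap D$ and $\exists r.C$. A TBox $\mathcal T$ is a finite set of inclusions $C\sqsubseteq D$, and $\mathrm{sub}(\mathcal T)$ is its set of subconcepts. All ABoxes, including hypotheses, are *flat*: they are finite sets of assertions $A(x)$ and $r(x,y)$ with $A$ a concept name and $r$ a role name. Consistency of an ABox always refers to the TBox at hand. Consistency and entailment of assertions are decidable in polynomial time.

We use $\sqcup$ on left-hand sides as an abbreviation. It is removed by distributing $\sqcap$ and $\exists r$ over it and splitting the inclusion. For a word $u=r_1\cdots r_k$ of role names, $\exists u.C$ stands for $\exists r_1.\cdots\exists r_k.C$.

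In the TBoxes that we construct, every right-hand side is a concept name or $\bot$. Given such a TBox and an ABox $\mathcal X$, consider the least interpretation over the individual names that satisfies $\mathcal X$ and the inclusions of the first kind. We say that $\mathcal X$ *derives* $C(x)$ if $x$ is an instance of $C$ there. It *triggers* $C\sqsubseteq\bot$ at $x$ if it derives $C(x)$. Derivation is monotone in $\mathcal X$. The ABox is inconsistent iff it triggers some inclusion, and a consistent ABox entails $A(x)$ iff it derives $A(x)$.

### 2.2 Repair Semantics and Hypotheses

Let $\mathcal K=\langle\mathcal T,\mathcal A\rangle$. A *repair* is a maximal consistent subset of $\mathcal A$. An assertion is entailed under *brave* semantics if some repair entails it, and under *AR* semantics if all repairs do. A *conflict* is a minimal inconsistent ABox, and $\mathrm{Conf}(\mathcal X)$ is the set of conflicts contained in $\mathcal X$. Whether a set is a conflict does not depend on the surrounding ABox.

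The following notions are from [7].

**Definition 1.** Let $\mathcal S\in\{\mathrm{brave},\mathrm{AR}\}$. An *$\mathcal S$-abduction problem* $\langle\mathcal K,\alpha\rangle$ consists of an inconsistent KB $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ and a concept assertion $\alpha$ with $\mathcal K\not\models_{\mathcal S}\alpha$. An *$\mathcal S$-hypothesis* is an ABox $\mathcal H$ with $\langle\mathcal T,\mathcal A\cup\mathcal H\rangle\models_{\mathcal S}\alpha$. It is

1. *conflict-confining* if $\mathrm{Conf}(\mathcal A\cup\mathcal H)=\mathrm{Conf}(\mathcal A)$;
2. *$\subseteq_c$-minimal* if no $\mathcal S$-hypothesis $\mathcal H'$ has $\mathrm{Conf}(\mathcal A\cup\mathcal H')\subsetneq\mathrm{Conf}(\mathcal A\cup\mathcal H)$;
3. *$\le_c$-minimal* if no $\mathcal S$-hypothesis $\mathcal H'$ has $|\mathrm{Conf}(\mathcal A\cup\mathcal H')|<|\mathrm{Conf}(\mathcal A\cup\mathcal H)|$.

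Thus $\mathcal H$ is a brave-hypothesis iff some consistent subset of $\mathcal A\cup\mathcal H$ entails $\alpha$.

An individual is *fresh* if it occurs neither in $\mathcal A$ nor in $\alpha$. Hypotheses may use fresh individuals unless we say otherwise. When we forbid them, or restrict hypotheses to a finite signature $\Sigma$ of concept, role and individual names, the restriction applies to the competitors $\mathcal H'$ as well. An assertion whose concept or role name occurs neither in $\mathcal T$ nor in $\alpha$ affects neither conflicts nor entailment of $\alpha$, so we disregard such assertions in hypotheses.

## 3 The Cost of a Hypothesis

**Definition 2.** A conflict in $\mathcal A\cup\mathcal H$ is *new* if it is not contained in $\mathcal A$. The number of new conflicts is $\mathrm{cost}(\mathcal H)$. The least cost of a brave-hypothesis is $\mathrm{opt}(\mathcal K,\alpha)$, which is $\infty$ if there is no hypothesis.

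A brave-hypothesis is conflict-confining iff its cost is $0$, and $\le_c$-minimal iff its cost is $\mathrm{opt}(\mathcal K,\alpha)$. Cost is computable and monotone in $\mathcal H$. If there is any brave-hypothesis, then $\{\alpha\}$ is consistent and hence is one too. Each of its new conflicts consists of $\alpha$ and a subset of $\mathcal A$, so in this case

$$\mathrm{opt}(\mathcal K,\alpha)\le\mathrm{cost}(\{\alpha\})\le 2^{|\mathcal A|}.$$

Under AR semantics with unrestricted signature there is nothing to optimise, since $\{\alpha\}$ is a conflict-confining hypothesis whenever a hypothesis exists [7].

Our lower bounds use two devices. The first is an equality test.

**Example 3.** Consider the inclusion $(P\sqcap\exists r.Q)\sqcup(Q\sqcap\exists r.P)\sqsubseteq\bot$ and the ABox $\{r(x,y),P(x),Q(x),P(y),Q(y)\}$. If $x\ne y$, it contains the two conflicts $\{P(x),r(x,y),Q(y)\}$ and $\{Q(x),r(x,y),P(y)\}$. If $x=y$, these coincide. A hypothesis can therefore save a conflict by closing a cycle.

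The second device is the familiar graph with exponentially many paths (see, e.g., [15]). For $m\ge1$, let

$$\mathcal T_W:=\{\exists w_0.W\sqsubseteq W,\ \exists w_1.W\sqsubseteq W\},$$
$$\mathcal L_m:=\{w_0(d_{i-1},d_i),\,w_1(d_{i-1},d_i)\mid 1\le i\le m\}\cup\{W(d_m)\}.$$

A *route* consists of $W(d_m)$ and one of the two role assertions for each $i$. The $2^m$ routes are exactly the minimal subsets of $\mathcal L_m$ that derive $W(d_0)$. We penalise an unwanted assertion by letting it form a new conflict with every route. This takes the place of a signature restriction.

| Fresh individuals | Existence, cost $0$ | Existence, cost $\le k$ | Verification, $\subseteq_c$-min | Verification, $\le_c$-min |
|---|---|---|---|---|
| forbidden | $\Sigma_2^{\mathsf P}$ [8] | $\mathsf{NP}^{\mathsf{PP}}$ (Thm. 13) | $\Pi_2^{\mathsf P}$ [8] | $\mathsf{coNP}^{\mathsf{PP}}$ (Thm. 13) |
| allowed | decidable (Thm. 5) | undecidable (Thm. 11) | decidable (Thm. 12) | undecidable (Thm. 12) |

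**Table 1.** Flat brave-hypotheses in $\mathcal{EL}_\bot$. Complexity classes denote completeness, and $k$ is given in binary. Undecidability holds already for each fixed $k\ge1$.

## 4 Existence Problem

We study whether a brave-hypothesis of bounded cost exists when fresh individuals are allowed.

### 4.1 No New Conflict: Merging Individuals

For cost $0$, individuals that behave alike can be merged. We adapt the type argument for classical abduction [11] by recording one type for each consistent subset of the data.

**Lemma 4.** Let $\langle\mathcal T,\mathcal B\rangle$ be an $\mathcal{EL}_\bot$ KB and $\alpha$ a concept assertion. Suppose that some $\mathcal H$ satisfies $\mathrm{Conf}(\mathcal B\cup\mathcal H)=\mathrm{Conf}(\mathcal B)$ and $\langle\mathcal T,\mathcal B\cup\mathcal H\rangle\models_{\mathrm{brave}}\alpha$. Then some such $\mathcal H$ has at most $2^{|\mathrm{sub}(\mathcal T)|\cdot2^{|\mathcal B|}}$ individuals outside $\mathcal B$ and $\alpha$.

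*Proof.* We may assume $\mathcal H\cap\mathcal B=\emptyset$. For an ABox $\mathcal H$ disjoint from $\mathcal B$, the condition on conflicts holds iff $\mathcal X\cup\mathcal H$ is consistent for every consistent $\mathcal X\subseteq\mathcal B$. For each such $\mathcal X$, fix a model $\mathcal I_{\mathcal X}$ of $\langle\mathcal T,\mathcal X\cup\mathcal H\rangle$.

Call two individuals of $\mathcal H$ outside $\mathcal B$ and $\alpha$ equivalent if they satisfy the same members of $\mathrm{sub}(\mathcal T)$ in every $\mathcal I_{\mathcal X}$. Let $h$ map each of them to a representative of its class and fix all other individuals. Then $h(\mathcal H)$ meets the size bound and is disjoint from $\mathcal B$.

Extend $\mathcal I_{\mathcal X}$ by making the assertions of $h(\mathcal H)$ true. By induction, no member of $\mathrm{sub}(\mathcal T)$ changes its extension. For concept names this follows from the choice of $h$, and conjunction is immediate. For $\exists r.C$, suppose that $r(x,y)\in\mathcal H$ and $h(y)$ satisfies $C$. Then $y$ satisfies $C$, so $x$ satisfies $\exists r.C$, and so $h(x)$ already satisfied $\exists r.C$. Hence $\mathcal X\cup h(\mathcal H)$ is consistent.

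Finally, $\mathcal X\cup\mathcal H$ entails $\alpha$ for some consistent $\mathcal X\subseteq\mathcal B$. Its image $\mathcal X\cup h(\mathcal H)$ entails $\alpha$ too, because $h$ fixes the individuals of $\mathcal X$ and $\alpha$. ∎

Up to renaming, only finitely many candidates remain, and they can be checked in turn.

**Theorem 5.** For $\mathcal{EL}_\bot$, it is decidable whether $\mathrm{opt}(\mathcal K,\alpha)=0$.

### 4.2 One New Conflict: Encoding Finite Group Actions

We first fix an undecidable problem about completing a partial group action. We then construct an abduction problem in which a completion gives a hypothesis of cost $1$, while every hypothesis of cost below $2^m$ contains a completion.

**Theorem 6** (Slobodskoi [14]; see [4, Theorem 2.1]). There is a finitely presented group for which it is undecidable whether a given word has a non-trivial image in some finite quotient.

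Fix such a presentation. Let $F$ consist of its generators and their formal inverses, and write $\bar f$ for the inverse of $f\in F$. Let $\mathsf{Rel}$ consist of its non-empty relators and all words $f\bar f$ with $f\in F$. Let $\ell$ be the greatest length of a word in $\mathsf{Rel}$.

An *action* is a finite set with a total map $x\mapsto x\cdot f$ for each $f\in F$, such that $x\cdot\rho=x$ for all elements $x$ and all $\rho\in\mathsf{Rel}$. Words act from left to right. A *pattern* is a finite set $V$ with a root $v$ and a partial map for each $f\in F$, such that every element has the form $v\cdot u$ for a word $u$. It is *completable* if some action contains $V$ and extends its partial maps.

**Lemma 7.** It is undecidable whether a pattern is completable.

*Proof.* A word $u$ has a non-trivial image in a finite quotient iff $x\cdot u\ne x$ for some element $x$ of some action. Indeed, a finite quotient acts on itself, and the maps of an action generate a finite quotient.

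Given such an $x$, the elements $x\cdot u'$ for the prefixes $u'$ of $u$ form a completable pattern with root $v=x$. It has at most $|u|+1$ elements, and $v\cdot u$ is defined and differs from $v$. Conversely, completing any pattern with these two properties gives such an $x$. There are finitely many patterns with these properties up to isomorphism, and they can be listed from $u$. A decision procedure for completability would thus contradict Theorem 6. ∎

**The TBox.** We use the letters of $F$ as role names. For each $j\in\{0\}\cup\mathsf{Rel}$ there are two concept names $P_j$ and $Q_j$, called *markers*. Define the abbreviations

$$\mathsf{Full}_0:=\mathop{\sqcap}_{j\in\{0\}\cup\mathsf{Rel}}(P_j\sqcap Q_j),\qquad \mathsf{Full}_{k+1}:=\mathsf{Full}_0\sqcap\mathop{\sqcap}_{f\in F}\exists f.\mathsf{Full}_k,$$

$$\mathsf{Test}:=P_0\ \sqcap\ \mathop{\sqcap}_{f\in F}\exists f.(P_0\sqcup Q_0)\ \sqcap\mathop{\sqcap}_{\rho\in\mathsf{Rel}}\big((P_\rho\sqcap\exists\rho.Q_\rho)\sqcup(Q_\rho\sqcap\exists\rho.P_\rho)\big).$$

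Note that $\mathsf{Full}_{k+1}$ implies $\mathsf{Full}_k$, and that $\mathsf{Full}_\ell$ implies $\mathsf{Test}$. The TBox $\mathcal T^*$ consists of $\mathcal T_W$ and the following inclusions:

$$
\begin{aligned}
&\mathsf{Full}_\ell\sqcap\exists s.B\sqsubseteq B,\qquad B\sqsubseteq G, &&(1)\\
&\mathsf{Test}\sqcap\exists s.U\sqsubseteq U,\qquad B\sqsubseteq U, &&(2)\\
&\exists f.R\sqsubseteq R\quad\text{for } f\in F, &&(3)\\
&\mathsf{Out}\sqcap U\sqsubseteq\bot, &&(4)\\
&\exists\mathsf{lock}.W\sqcap(G\sqcup\exists s.\top)\sqsubseteq\bot, &&(5)\\
&\exists\mathsf{sep}.W\sqcap R\sqsubseteq\bot. &&(6)
\end{aligned}
$$

To derive $G$ through (1), a hypothesis has to supply an $s$-chain with all markers on and around it. By (2) and (4), this chain causes an inconsistency. The concept $\mathsf{Test}$ leaves a choice of markers where an $f$-edge leaves the chain or a relator fails, and these choices will give additional conflicts. Inclusion (5) protects the beginning of the chain. Inclusions (3) and (6) keep several copies of the pattern apart.

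**The ABox.** Given a pattern $V$ and $m\ge1$, take disjoint copies $V_1,\dots,V_m$ of $V$ with roots $v_1,\dots,v_m$. List their elements as $c_1,\dots,c_n$, and let $c_{n+1}$ be a further individual. The ABox $\mathcal A_{V,m}$ consists of $\mathcal L_m$, the assertion $\mathsf{Out}(c_1)$, and

- $f(x,y)$ whenever $x\cdot f=y$ in one of the copies;
- $s(c_k,c_{k+1})$ and $\mathsf{lock}(c_k,d_0)$ for $1\le k\le n$;
- $R(v_i)$ and $\mathsf{sep}(v_i,d_0)$ for $1\le i\le m$.

For the next three lemmas, let $\mathcal A:=\mathcal A_{V,m}$, $\mathcal K:=\langle\mathcal T^*,\mathcal A\rangle$ and $\alpha:=G(c_1)$. This is a brave-abduction problem: $\mathcal A$ triggers (5), and it does not derive $\alpha$ because it has no $B$- or $G$-assertion. The name $G$ occurs on a left-hand side only in (5). So the new conflicts of $\{\alpha\}$ are the sets $\{\alpha,\mathsf{lock}(c_1,d_0)\}\cup\pi$ for routes $\pi$, and $\{\alpha\}$ is a hypothesis of cost exactly $2^m$.

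A *chain* is an ABox $\{s(c_k,c_{k+1})\mid1\le k\le t\}\cup\{B(c_{t+1})\}$, where $t\ge n$ and $c_1,\dots,c_{t+1}$ is a list of distinct individuals extending the list above. Its *domain* is $\{c_1,\dots,c_t\}$.

**Lemma 8.** Let $\mathcal N$ be a chain with domain $D$. Let $\mathcal X$ be an ABox without $U$-assertions whose $s$- and $B$-assertions all belong to $\mathcal N$. Then $\mathcal X$ derives $U(c_1)$ iff $\mathcal N\subseteq\mathcal X$ and $\mathcal X$ derives $\mathsf{Test}(x)$ for all $x\in D$.

*Proof.* The direction from right to left follows from (2). Conversely, suppose that $\mathcal X$ derives $U(c_k)$ with $k\le t$. Then the first inclusion of (1) or the first inclusion of (2) applies at $c_k$. In both cases, $\mathcal X$ contains $s(c_k,c_{k+1})$ and derives $\mathsf{Test}(c_k)$ and $U(c_{k+1})$. By induction this holds for all $k\le t$. As $c_{t+1}$ has no $s$-successor, deriving $U(c_{t+1})$ requires $B(c_{t+1})\in\mathcal X$. ∎

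We first turn a completion into a cheap hypothesis.

**Lemma 9.** If $V$ is completable, then $\langle\mathcal K,\alpha\rangle$ has a brave-hypothesis of cost at most $1$.

*Proof.* Complete each $V_i$ separately, using fresh individuals. Let $D$ be the disjoint union of these $m$ actions and the one-element action on $c_{n+1}$. Let $\mathcal N$ be a chain with domain $D$ that ends in a further fresh individual. Put
$$\mathcal E:=\mathcal N\cup\{f(x,x\cdot f)\mid x\in D,\ f\in F\},$$
and let $\mathcal M$ assert every marker of every element of $D$. The ABox $\mathcal H:=\mathcal E\cup\mathcal M$ derives $\alpha$ by (1). It is consistent, since it does not mention $\mathsf{Out}$, $\mathsf{lock}$ or $\mathsf{sep}$. Hence it is a brave-hypothesis.

Let $\mathcal C$ be a conflict in $\mathcal A\cup\mathcal H$. There are three cases.

*$\mathcal C$ triggers (5).* This happens at some $c_k$ with $k\le n$, and $\mathcal C$ contains $\mathsf{lock}(c_k,d_0)$ and a route. It also contains $s(c_k,c_{k+1})$, which is needed to derive either $G$ or $\exists s.\top$ at $c_k$. These assertions form an inconsistent subset of $\mathcal A$. By minimality, $\mathcal C$ is not new.

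*$\mathcal C$ triggers (6).* This happens at some $v_i$. Then $\mathcal C$ contains $\mathsf{sep}(v_i,d_0)$, a route, and an assertion $R(v_j)$ such that $v_j$ is reachable from $v_i$ by $F$-edges. The actions are disjoint, so $j=i$. Again these assertions form an inconsistent subset of $\mathcal A$, and $\mathcal C$ is not new.

*$\mathcal C$ triggers (4).* Then it contains $\mathsf{Out}(c_1)$. By Lemma 8, it contains $\mathcal N$ and derives $\mathsf{Test}(x)$ for every $x\in D$. This requires $P_0(x)$ and all edges $f(x,x\cdot f)$. Since $x\cdot\rho=x$, it also requires both $P_\rho(x)$ and $Q_\rho(x)$ for every $\rho\in\mathsf{Rel}$. Thus $\mathcal C$ contains
$$\mathcal C^*:=\{\mathsf{Out}(c_1)\}\cup\mathcal E\cup\big(\mathcal M\setminus\{Q_0(x)\mid x\in D\}\big).$$
As $D$ is closed under the maps, $\mathcal C^*$ derives $\mathsf{Test}(x)$ for all $x\in D$. So it is inconsistent, and $\mathcal C=\mathcal C^*$.

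Hence no conflict other than $\mathcal C^*$ can be new. ∎

The converse has to deal with arbitrary hypotheses, in which roles need not be functional and any name may be asserted.

**Lemma 10.** If $\langle\mathcal K,\alpha\rangle$ has a brave-hypothesis $\mathcal H$ with $\mathrm{cost}(\mathcal H)<2^m$, then $\mathrm{cost}(\mathcal H)\ge1$ and $V$ is completable.

*Proof.* We begin with two consequences of the cost bound.

**Claim 1.** (a) For $k\le n$, the ABox $\mathcal A\cup\mathcal H$ contains neither $G(c_k)$, nor $B(c_k)$, nor $s(c_k,y)$ with $y\ne c_{k+1}$. (b) It contains no path of $F$-edges from $v_i$ to $v_j$ for $i\ne j$.

*Proof of the claim.* An assertion $\beta$ as in (a) is not in $\mathcal A$. For every route $\pi$, the set $\{\beta,\mathsf{lock}(c_k,d_0)\}\cup\pi$ triggers only (5), and needs each of its assertions to do so. This gives $2^m$ new conflicts.

For (b), let $\Pi$ be the set of edges of a simple such path. Then $\Pi\not\subseteq\mathcal A$. For every route $\pi$, the set $\Pi\cup\{\mathsf{sep}(v_i,d_0),R(v_j)\}\cup\pi$ triggers only (6), and needs each of its assertions to do so. This again gives $2^m$ new conflicts. ◁

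*Extracting a chain.* The ABox $\mathcal A\cup\mathcal H$ derives $G(c_1)$, and hence $B(c_1)$ by Claim 1(a). So it contains an $s$-path from $c_1$ to an individual with a $B$-assertion, such that $\mathsf{Full}_\ell$ is derived at all earlier individuals on the path. A shortest such path is simple, and by Claim 1(a) it starts with $c_1,\dots,c_{n+1}$. We obtain a chain $\mathcal N\subseteq\mathcal A\cup\mathcal H$ whose domain $D$ contains every $V_i$ and consists of instances of $\mathsf{Full}_\ell$.

*Extracting maps.* For an instance $x$ of $\mathsf{Full}_0$, let its *rank* be the largest $k\le\ell$ such that $\mathcal A\cup\mathcal H$ derives $\mathsf{Full}_k(x)$. For each $x$ of rank $k\ge1$ and each $f\in F$, choose an $f$-successor of rank at least $k-1$ and call it $x\cdot f$. Where $x\cdot f$ is already defined in a copy $V_i$, keep that value, which has rank $\ell$. For $x\in D$ and $|u|\le\ell$, the individual $x\cdot u$ is now defined and carries all markers.

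Let $\mathcal E$ consist of $\mathcal N$, the assertion $\mathsf{Out}(c_1)$, and the chosen edges $f(x,x\cdot f)$. Let $\mathcal M$ be the set of marker assertions in $\mathcal H$. A subset $\mathcal X$ of $\mathcal E\cup\mathcal M$ can trigger only (4), so Lemma 8 gives

$$\mathcal X\text{ is inconsistent}\iff \mathcal N\cup\{\mathsf{Out}(c_1)\}\subseteq\mathcal X\text{ and }\mathcal X\text{ derives }\mathsf{Test}(x)\text{ for all }x\in D.\tag{$*$}$$

In particular, $\mathcal E\cup\mathcal M$ is inconsistent. Each of its conflicts contains a $B$-assertion and is therefore new. This shows $\mathrm{cost}(\mathcal H)\ge1$.

*Locating defects.* From now on, reachability refers to the chosen edges. Call $x$ *sound* if $x\in D$ and $x\cdot\rho=x$ for all $\rho\in\mathsf{Rel}$. If, for some $i$, all individuals reachable from $v_i$ are sound, then they form an action that completes $V_i$, and we are done.

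Suppose otherwise. For each $i$, choose an unsound individual $x_i$ at least distance from $v_i$. On a shortest path from $v_i$ to $x_i$, every edge $f(y,z)$ starts at a sound $y$. Since $f\bar f\in\mathsf{Rel}$, we have $z\cdot\bar f=y$. Thus $v_i$ is also reachable from $x_i$. By Claim 1(b),

$$x_j\text{ is not reachable from }x_i\text{ for }i\ne j.\tag{$**$}$$

In particular, the $x_i$ are distinct. We assign a pair of assertions from $\mathcal M$ to each of them.

- If $x_i\notin D$, the pair is $\{P_0(x_i),Q_0(x_i)\}$. In this case $x_i\ne v_i$, so $x_i=y_i\cdot f$ for some $y_i\in D$ and $f\in F$.
- If $x_i\in D$, choose $\rho\in\mathsf{Rel}$ with $x_i\cdot\rho\ne x_i$. The pair is $\{P_\rho(x_i),Q_\rho(x_i)\}$.

These $m$ pairs are disjoint. Every inconsistent subset of $\mathcal E\cup\mathcal M$ meets each pair, because by $(*)$ it derives $\mathsf{Test}(y_i)$ in the first case and $\mathsf{Test}(x_i)$ in the second.

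**Claim 2.** If $\Delta$ consists of one assertion from each pair, then $\mathcal E\cup(\mathcal M\setminus\Delta)$ is inconsistent.

*Proof of the claim.* By $(*)$, it suffices to check the conjuncts of $\mathsf{Test}$ at each $x\in D$. The assertion $P_0(x)$ remains, because markers with index $0$ are removed only outside $D$. Each individual loses at most one marker, so every $x\cdot f$ keeps $P_0$ or $Q_0$.

Now let $\rho\in\mathsf{Rel}$ and $y:=x\cdot\rho$. If $y=x$, then by the choice of the pairs $x$ keeps both $P_\rho$ and $Q_\rho$. If $y\ne x$, then by $(**)$ at most one of $x$ and $y$ is among $x_1,\dots,x_m$. So at most one of the four assertions $P_\rho(x)$, $Q_\rho(y)$, $Q_\rho(x)$, $P_\rho(y)$ is removed. In either case, a disjunct for $\rho$ still holds. ◁

For each of the $2^m$ sets $\Delta$, choose a conflict inside $\mathcal E\cup(\mathcal M\setminus\Delta)$. From each pair, it contains exactly the assertion that is not in $\Delta$. These conflicts are therefore distinct. All of them are new, which contradicts $\mathrm{cost}(\mathcal H)<2^m$. ∎

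We can now combine the lemmas.

**Theorem 11.** Consider brave-abduction problems $\langle\langle\mathcal T^*,\mathcal A\rangle,\alpha\rangle$ over the fixed $\mathcal{EL}_\bot$ TBox $\mathcal T^*$, with flat hypotheses that may use fresh individuals.

1. For every fixed $k\ge1$, it is undecidable whether $\mathrm{opt}\le k$.
2. Let $g\colon\mathbb N\to\mathbb N$ be computable with $g(n)=o(n)$. No algorithm accepts all problems with $\mathrm{opt}=1$ and rejects all problems with $2^{g(|\mathcal A|)}<\mathrm{opt}<\infty$.
3. The size of a smallest $\le_c$-minimal hypothesis is not bounded by any computable function of $|\mathcal A|$.

*Proof.* Lemmas 9 and 10, together with $\mathrm{cost}(\{\alpha\})=2^m$, show that the problem built from $V$ and $m$ satisfies

$$\mathrm{opt}=\begin{cases}1&\text{if }V\text{ is completable},\\ 2^m&\text{otherwise.}\end{cases}\tag{$\dagger$}$$

For (1), choose $m$ with $2^m>k$ and apply Lemma 7.

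For (2), note that $m\le|\mathcal A_{V,m}|\le\big((|F|+2)|V|+6\big)\,m$. For each $V$ there is therefore an $m$ with $g(|\mathcal A_{V,m}|)<m$, and it can be found by search. By $(\dagger)$, an algorithm as in (2) would decide completability.

For (3), a computable bound would allow us to compute $\mathrm{opt}$ by exhaustive search, contradicting (1). ∎

Since the cost of a given hypothesis is computable, Part (2) rules out every terminating algorithm that returns a hypothesis of cost at most $2^{g(|\mathcal A|)}\cdot\mathrm{opt}$, even on problems with $1\le\mathrm{opt}<\infty$. On those problems, returning $\{\alpha\}$ achieves the factor $2^{|\mathcal A|}$.

## 5 Verification Problem

We turn to deciding whether a given ABox is a minimal hypothesis, beginning with the unrestricted setting.

**Theorem 12.** For $\mathcal{EL}_\bot$ and flat brave-hypotheses that may use fresh individuals,

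1. verification of $\subseteq_c$-minimal hypotheses is decidable;
2. verification of $\le_c$-minimal hypotheses is undecidable, even for the fixed TBox $\mathcal T^*$ and the hypothesis $\{\alpha\}$.

*Proof.* For (1), first check that the given $\mathcal H$ is a hypothesis. We claim that it fails to be $\subseteq_c$-minimal iff there are $\mathcal H_1\subseteq\mathcal H$ and an ABox $\mathcal H_2$ such that $\mathcal H_1\cup\mathcal H_2$ is a hypothesis and
$$\mathrm{Conf}(\mathcal A\cup\mathcal H_1\cup\mathcal H_2)=\mathrm{Conf}(\mathcal A\cup\mathcal H_1)\subsetneq\mathrm{Conf}(\mathcal A\cup\mathcal H).$$
The condition is clearly sufficient. Conversely, let $\mathcal H_2$ be a hypothesis with $\mathrm{Conf}(\mathcal A\cup\mathcal H_2)\subsetneq\mathrm{Conf}(\mathcal A\cup\mathcal H)$. Let $\mathcal H_1$ consist of the assertions outside $\mathcal A$ that occur in a conflict of $\mathcal A\cup\mathcal H_2$. Then $\mathcal H_1\subseteq\mathcal H\cap\mathcal H_2$, and the condition holds. For each of the finitely many $\mathcal H_1$, the existence of $\mathcal H_2$ is decidable by Lemma 4 with $\mathcal B=\mathcal A\cup\mathcal H_1$.

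For (2), take $m=1$ in $(\dagger)$. The hypothesis $\{\alpha\}$ has cost $2$, so it is $\le_c$-minimal iff $V$ is not completable. ∎

Forbidding fresh individuals restores decidability. It remains necessary, however, to compare numbers of conflicts that may be exponentially large.

**Theorem 13.** For $\mathcal{EL}_\bot$ and flat brave-hypotheses without fresh individuals, verification of $\le_c$-minimal hypotheses is $\mathsf{coNP}^{\mathsf{PP}}$-complete. Existence of a hypothesis of cost at most $k$, with $k$ given in binary, is $\mathsf{NP}^{\mathsf{PP}}$-complete. Both lower bounds hold for a fixed TBox.

*Proof.* *Membership:* Candidates have polynomial size, and being a hypothesis is in $\mathsf{NP}$. A set is a conflict iff it is inconsistent and the removal of any one assertion makes it consistent. This can be checked in polynomial time, so cost is a $\#\mathsf P$ function. An $\mathsf{NP}^{\#\mathsf P}$ machine can thus guess and check a hypothesis of cost at most $k$. Likewise, it can confirm that a given $\mathcal H$ is not a hypothesis or has a cheaper competitor.

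*Hardness:* We use the $\mathsf{NP}^{\mathsf{PP}}$-complete problem E-MAJSAT [13]. Given a Boolean formula $\psi(Y,Z)$, it asks for an assignment $\sigma$ to $Y$ under which more than half of the assignments $\tau$ to $Z$ satisfy $\psi$. By adding tautological conjuncts, we may assume that $Y\neq\emptyset$, that $|Z|\ge2$, and that every variable occurs in $\psi$.

Write $\neg\psi$ as a circuit of binary NAND gates. Its *nodes* are the variables and the gates, and each node is reachable from the output gate $o$. Let $N(\sigma)$ be the number of $\tau$ for which the circuit outputs $1$ on $\sigma\cup\tau$, and put $m:=|Z|-1$. The instance is positive iff $N(\sigma)<2^m$ for some $\sigma$.

Let $\mathcal T_0$ consist of $\mathcal T_W$ and, for $a,b\in\{0,1\}$,
$$\mathsf{In}\sqcap\mathsf{Set}_a\sqsubseteq\mathsf{Val}_a,\qquad \exists l.\mathsf{Val}_a\sqcap\exists r.\mathsf{Val}_b\sqsubseteq\mathsf{Val}_{1-ab},\qquad \mathsf{Val}_a\sqsubseteq G,$$
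$$\mathsf{Set}_0\sqcap\mathsf{Set}_1\sqsubseteq\bot,\qquad \mathsf{Out}\sqcap\mathsf{Val}_1\sqsubseteq\bot.$$
The TBox of the reduction is $\mathcal T_0$ together with
$$\exists\mathsf{lock}.W\sqcap(G\sqcup\mathsf{In}\sqcup\exists l.\top\sqcup\exists r.\top)\sqsubseteq\bot.\tag{7}$$

Let $\Gamma$ contain $\mathsf{In}(x)$ for each variable $x$, and $l(x,x')$ and $r(x,x'')$ for each gate $x$ with inputs $x'$ and $x''$. Define
$$\mathcal A_0:=\mathcal L_m\cup\Gamma\cup\{\mathsf{Out}(o)\}\cup\{\mathsf{Set}_0(z),\mathsf{Set}_1(z)\mid z\in Z\},$$
$$\mathcal A:=\mathcal A_0\cup\{\mathsf{lock}(x,d_0)\mid x\text{ a node}\},\qquad\alpha:=G(o).$$
For an assignment $\sigma$, let $\mathcal H_\sigma$ contain $\mathsf{Set}_{\sigma(x)}(x)$ for each variable $x$ in its domain.

Evaluating the circuit at $o$ requires all of $\Gamma$ and a $\mathsf{Set}$-assertion for every variable. Since $Y\ne\emptyset$, the inconsistent ABox $\mathcal A$ does not derive $\alpha$, and we have a brave-abduction problem. As in Section 4.2, $\{\alpha\}$ is a hypothesis of cost $2^m$.

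**Claim 3.** For each assignment $\sigma$ to $Y$, the ABox $\mathcal H_\sigma$ is a hypothesis of cost $N(\sigma)$.

*Proof of the claim.* For any $\tau$, the ABox $\Gamma\cup\mathcal H_\sigma\cup\mathcal H_\tau$ is consistent and derives $\alpha$. So $\mathcal H_\sigma$ is a hypothesis.

Let $\mathcal C$ be a conflict in $\mathcal A\cup\mathcal H_\sigma$. If it triggers $\mathsf{Set}_0\sqcap\mathsf{Set}_1\sqsubseteq\bot$, it is a pair of assertions from $\mathcal A$. If it triggers (7) at $x$, then it contains $\mathsf{lock}(x,d_0)$, a route, and an assertion of $\Gamma$ with first argument $x$, since $G(x)$ cannot be derived without one. These assertions form an inconsistent subset of $\mathcal A$, so $\mathcal C$ is not new.

Otherwise, $\mathcal C$ contains $\mathsf{Out}(o)$ and derives $\mathsf{Val}_1(o)$ from exactly one value per variable. Hence
$$\mathcal C=\Gamma\cup\mathcal H_\sigma\cup\mathcal H_\tau\cup\{\mathsf{Out}(o)\}$$
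for some $\tau$ with output $1$. Conversely, each of these sets is inconsistent, is minimal with this property, and is not contained in $\mathcal A$. ◁

Now let $\mathcal H$ be a hypothesis of cost below $2^m$. For a node $x$, the set $\mathcal H\setminus\mathcal A$ contains no assertion of the form $G(x)$, $\mathsf{Val}_a(x)$, $\mathsf{In}(x)$, $l(x,y)$ or $r(x,y)$. Such an assertion would form a new conflict with $\mathsf{lock}(x,d_0)$ and each route. So $\alpha$ can be derived only by evaluating the circuit, and $\mathcal H\supseteq\mathcal H_\sigma$ for some $\sigma$. By monotonicity, $N(\sigma)\le\mathrm{cost}(\mathcal H)<2^m$.

Together with Claim 3, this shows that the instance is positive iff some hypothesis has cost at most $2^m-1$. The latter holds iff $\{\alpha\}$ is not $\le_c$-minimal. ∎

By Toda's theorem $\mathsf{PH}\subseteq\mathsf P^{\mathsf{PP}}$ [16], neither problem lies in the polynomial hierarchy unless the hierarchy collapses. All other entries of [8, Table 1] lie within its second level.

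Finally, a signature can exclude the hypothesis $\{\alpha\}$, so that minimising conflicts becomes meaningful for AR semantics as well.

**Theorem 14.** For $\mathcal{EL}_\bot$ and $\mathcal S\in\{\mathrm{brave},\mathrm{AR}\}$, verification of $\le_c$-minimal flat $\mathcal S$-hypotheses over a given finite signature $\Sigma$ of concept, role and individual names is $\mathsf{coNP}^{\mathsf{PP}}$-complete. Hardness holds for a fixed TBox.

*Proof.* *Membership* follows as in Theorem 13, using that AR entailment is in $\mathsf{coNP}$.

*Hardness:* For brave semantics, let $\Sigma$ contain all names of the previous reduction. For AR semantics, extend $\mathcal T_0$ by
$$\mathsf{Out}\sqsubseteq G,\qquad\mathsf{Alt}\sqsubseteq G,\qquad\mathsf{Out}\sqcap\mathsf{Off}\sqsubseteq\bot,\qquad\mathsf{Out}\sqcap\mathsf{Alt}\sqcap\exists\mathsf{lock}.W\sqsubseteq\bot.$$
Take the ABox $\mathcal A_0\cup\{\mathsf{Off}(o),\mathsf{lock}(o,d_0)\}$, the observation $\alpha:=G(o)$, and $\Sigma:=\{\mathsf{Set}_0,\mathsf{Set}_1,\mathsf{Alt},o\}\cup Y$. The KB is inconsistent. A repair containing $\mathsf{Off}(o)$ does not derive $\alpha$, so this is an AR-abduction problem.

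The ABox $\{\mathsf{Alt}(o)\}$ has cost $2^m$. It is an AR-hypothesis, because a repair that omits $\mathsf{Alt}(o)$ must contain $\mathsf{Out}(o)$.

Each $\mathcal H_\sigma$ has cost $N(\sigma)$, as in Claim 3, and it is also an AR-hypothesis. Indeed, a repair containing $\mathsf{Out}(o)$ derives $\alpha$ directly. The only conflicts without $\mathsf{Out}(o)$ are the pairs $\{\mathsf{Set}_0(z),\mathsf{Set}_1(z)\}$. So every other repair contains $\Gamma$, $\mathcal H_\sigma$ and a value for each $z\in Z$, and it derives $\alpha$ by evaluating the circuit.

Conversely, let $\mathcal H$ be an AR-hypothesis over $\Sigma$. A repair of the extended ABox that contains $\mathsf{Off}(o)$ must derive $\alpha$ without $\mathsf{Out}(o)$. So $\mathcal H$ contains $\mathsf{Alt}(o)$ or includes some $\mathcal H_\sigma$. By monotonicity of cost, $\{\mathsf{Alt}(o)\}$ is $\le_c$-minimal iff $N(\sigma)\ge2^m$ for all $\sigma$. ∎

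## 6 Conclusion and Future Work

**Summary.** For flat brave abduction in $\mathcal{EL}_\bot$ with fresh individuals, a hypothesis with the fewest conflicts exists whenever any hypothesis does, but it cannot be computed. The number of new conflicts it needs cannot even be approximated within $2^{g(|\mathcal A|)}$ for a computable sublinear $g$. Conflict-confinement and $\subseteq_c$-minimality remain decidable in the same setting, so the difficulty comes from counting. Without fresh individuals, verifying $\le_c$-minimality is $\mathsf{coNP}^{\mathsf{PP}}$-complete. All lower bounds use fixed TBoxes and therefore apply to data complexity.

**Future Work.** We have not determined the exact complexity of verifying $\subseteq_c$-minimality with fresh individuals. Our proofs also depend on flatness: a complex assertion can bundle several markers into one and thereby change the count, so non-flat hypotheses need a separate analysis. Finally, the TBox $\mathcal T^*$ is recursive and encodes a particular group. It would be useful to know which natural classes of recursive TBoxes allow the optimum to be computed.
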